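# Selecting Optimal Shortlists From Arbitrary Polls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ alternatives that include the best one, given noisy answers to questions about small slates of alternatives. The questions may ask for comparisons, rankings or approvals, in any pattern. Answers to questions that involve the best alternative obey known convex constraints, and all other answers are arbitrary. For every such poll we determine the shortest list that achieves a given small worst-case error probability, up to factors of $1+o(1)$ in the length and in the error exponent. A polynomial-time rule attains this length, although the length itself is $\mathcal{NP}$-hard to approximate. The bounds are uniform in the number of alternatives and in the pattern of questions, and they hold however close the answers are to pure noise.

## 1 Introduction

A laboratory receives thousands of proposed molecules and can afford to test $k$ of them. It asks volunteers for their opinions and succeeds if the best proposal is among those tested. Procaccia, Reddi and Shah [14] met this problem in the game EteRNA and formalized it by treating votes as noisy views of a hidden ranking. They proved that finding the set most likely to contain the top alternative is $\mathcal{NP}$-hard. They also proved that counting pairwise wins is optimal, up to ties, when the votes are extremely noisy.

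Their work leaves the laboratory with two difficulties. First, a volunteer can examine only a few proposals, so the data consist of many small and unevenly spread questions. Second, there is little reason to trust a model of how mediocre proposals compare with one another. It is easier to believe that the best proposal tends to do well whenever it is shown.

We ask how short a reliable list can be under this belief alone, for any given set of questions, and whether such a list can be found efficiently.

### 1.1 Our model and results

A *poll* is a collection of questions, each about a slate of at most $l$ alternatives. If the best alternative is on a slate, the law of the answer lies in a known convex set, in which every answer has probability at least $\mu$. Nothing is assumed about the remaining answers.

The *confusion number* $\alpha(t)$ of a poll is the largest number of alternatives that can each explain one common product distribution of answers to within Kullback–Leibler divergence $t$. Our main result, Theorem 3.1, says that $\alpha(t)$ is asymptotically the list length needed for error probability $e^{-t}$, and that a polynomial-time rule achieves it. In particular:

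> If any rule, however slow, has worst-case error $e^{-t}$ with lists of length $k$, then our rule has error at most $e^{-(1-\varepsilon)t}$ with lists of length $\lfloor(1+\varepsilon)k\rfloor$, provided that $t\ge\mathrm{poly}(l,1/\mu,1/\varepsilon)$.

The condition on $t$ does not involve the number $m$ of alternatives, the pattern of slates, or how informative a question is. If $t$ exceeds the bound by a factor of order $\log k$, no extra length is needed. Without any condition on $t$, the length is optimal up to a factor depending only on $l$ and $\mu$, at every error level up to $1/2$.

Section 5 applies the theorem to pairwise comparisons. In the model of [14], win counting needs lists of length $\Omega(\sqrt m)$. Our lists have length independent of $m$, and their error exponent is asymptotically at least a quarter of that of the exact maximum likelihood solution. We also find an asymptotically optimal choice of pairs to compare.

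### 1.2 Related work

The view of voting rules as estimators goes back to Condorcet and Young [18]. Caragiannis et al. [4] find rules that recover the truth under whole families of noise models as the number of votes grows. Xia [17] studies optimal tests of whether a given alternative wins. Braverman and Mossel [3] and Mao et al. [13] estimate a hidden ranking from all pairs or from random pairs. Shah and Wainwright [15] show that win counting is optimal up to constants for top-$k$ recovery, with difficulty measured by gaps between expected scores. In our model the best alternative need not have the highest expected score.

Confidence sets for a best item are a classical subject [11]. Recent work on the smallest coordinate of a mean vector uses stable weighting [19] or sample splitting [12]; the latter obtains minimax separation rates.

For a fixed number of fully specified hypotheses, list error exponents are known from low-rate list decoding [1, 2], where the weighted geometric means used below also appear. The usual argument pays a union bound of $\binom{m-1}{k}$, which can swamp the exponent here. Goldenshluger et al. [8] construct near-optimal tests between convex hypotheses and combine them pairwise, with a loss that depends on $m$. Our contribution is to attain the sharp list exponent efficiently, with no dependence on $m$.

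We borrow several tools. Our bets are the likelihood-ratio e-values of Grünwald et al. [10]. Choosing such a bet on one part of the data and evaluating it on another follows Wasserman et al. [16]. Laplace noise, and its use against adaptive selection, come from differential privacy [6, 7]. Repeatedly deleting an alternative and rescoring the others is the idea behind Baldwin's voting rule.

## 2 The Model

Let $A$ be a set of $m$ alternatives. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $z_+=\max(z,0)$. We write $\|x\|$ for the Euclidean norm and $|u|$ for the sum of the entries of a nonnegative vector.

### 2.1 Polls

A *poll* has $N$ questions. Question $j$ has a slate $V_j\subseteq A$ with $|V_j|\le l$, a finite answer set $\Omega_j$, and, for each $a\in V_j$, a nonempty polytope $\mathcal C_{ja}$ of distributions on $\Omega_j$. Every distribution in these polytopes gives every answer probability at least $\mu>0$. Put
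$$B=\log(1/\mu),\qquad K=(2+B)/\mu.$$

The data are the answers $Y=(Y_1,\dots,Y_N)$. A law of $Y$ is *consistent with $a$* if, whenever $a\in V_j$, the conditional law of $Y_j$ given all other answers lies in $\mathcal C_{ja}$. We assume only that the law of $Y$ is consistent with the best alternative.

For running times, the answer sets are listed, and the polytopes are given by rational vertices or inequalities. Real arithmetic, logarithms, exponentials and uniform random draws count as elementary operations.

### 2.2 Comparisons, partial orders and approvals

In a *comparison poll*, every slate is a pair, and $\mathcal C_{ja}$ says that $a$ wins with probability in $[p,1-\mu]$, where $1/2<p\le1-\mu$. The noisy comparisons model of [14] is one consistent law. There each pair is compared $n$ times, and each answer independently agrees with a hidden ranking with probability $p$.

For *partial orders*, an answer is a ranking of the slate. We may let $\mathcal C_{ja}$ be the convex hull of the Mallows distributions, with a given dispersion, whose centers rank $a$ first. This covers the noisy partial orders of [14].

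For *approvals*, an answer is a subset of the slate. We may require that $a$ be approved more often than each other member by a given margin. One poll can mix all these formats, with different reliabilities.

### 2.3 The confusion number

For a product distribution $Q=Q_1\otimes\dots\otimes Q_N$, define
$$D_{ja}(Q_j)=\min_{P\in\mathcal C_{ja}}\mathrm{KL}(Q_j\|P),\qquad D_a(Q)=\sum_{j:\,a\in V_j}D_{ja}(Q_j).$$
Each $D_{ja}$ is convex and continuous, with values in $[0,B]$. The *confusion number* is
$$\alpha(t)=\max_Q\,\bigl|\{a\in A: D_a(Q)\le t\}\bigr|.$$
Thus $\alpha(0)\ge1$, and $\alpha(t)=m$ for $t\ge NB$.

**Lemma 2.1** *If $T'\ge T>0$, then $\alpha(T')\le 4l\,(T'/T)\,\alpha(T)$.*

**Proof** Let $Q$ and a set $S$ witness $\alpha(T')$. Form $S'$ by keeping each member of $S$ independently with probability $\pi=T/(2lT')$. If $V_j\cap S'=\{a\}$, choose $Q'_j\in\mathcal C_{ja}$; otherwise let $Q'_j=Q_j$. Given $a\in S'$, the mean of $D_a(Q')$ is at most $l\pi T'=T/2$. By Markov's inequality, the expected number of alternatives with $D_a(Q')\le T$ is at least $\pi|S|/2$. ■

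We also need a standard bound. If all entries of $P$ are at least $\mu$, then for every distribution $Q$ on the same set,
$$\sum_yQ(y)\log^2\frac{Q(y)}{P(y)}\le(2+B)\,\mathrm{KL}(Q\|P).\tag{1}$$
Indeed, $x^2\le(2+B)(e^{-x}-1+x)$ for $x\le B$. For $x\le0$ this follows from Taylor's theorem, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$. Substitute $x=\log(Q/P)$ and average under $Q$.

## 3 Including the Top Alternative

A *$k$-rule* maps the answers, possibly at random, to a list $L\subseteq A$ with $|L|\le k$. Its *error* is the supremum of $\Pr[a\notin L]$ over all $a$ and all laws consistent with $a$.

**Objective** *Given a poll and $k$, find a $k$-rule of minimum error.*

This is the worst-case form of Objective 1 of [14]. A bound on the error applies under every prior and every consistent noise model.

Fix accuracy parameters $0<\rho\le\delta\le1/10$, and let
$$T^*=650\,Kl^2\delta^{-4}\log(70l/\rho).$$

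**Theorem 3.1** *The following hold for every poll and every $k$.*

*(a) If some $k$-rule has error at most $e^{-t}$, where $t\ge T^*$, then*
$$k\ge(1-\rho)\,\alpha\bigl((1-3\delta)t\bigr).$$

*(b) The screening rule of Section 4 is a $k$-rule that runs in time polynomial in the size of the poll and $1/\rho$. Its error is at most $e^{-(1-5\delta)T}$ for every integer $T\ge T^*$ such that*
$$k\ge\bigl\lfloor(1+3\rho)\,\alpha\bigl((1+\delta)T\bigr)\bigr\rfloor.$$

Some slack is necessary in (a). With no questions at all we have $\alpha\equiv m$, yet omitting one random alternative has error $1/m$.

**Corollary 3.2** *Suppose that some $k$-rule has error at most $e^{-t}$.*

*(a) If $t\ge2T^*$, the screening rule with lists of length $\lfloor(1+5\rho)k\rfloor$ has error at most $e^{-(1-10\delta)t}$. For $\rho<1/(5k)$, this length is $k$.*

*(b) If $t\ge\log2$, the screening rule with $\delta=\rho=1/10$ and lists of length $Ck$ has error at most $e^{-t}$, where $C$ depends only on $l$ and $\mu$.*

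We prove the lower bound and the corollary here, and the upper bound in Section 4.

**Proof of Theorem 3.1(a)** Let $Q$ and $S$ witness $\alpha((1-3\delta)t)$, and fix $a\in S$. Obtain a product law $P^a$ from $Q$ by replacing $Q_j$, whenever $a\in V_j$, with a minimizer in the definition of $D_{ja}(Q_j)$. Then $P^a$ is consistent with $a$, and $\mathrm{KL}(Q\|P^a)=D_a(Q)$.

Under $Q$, the variable $\Lambda=\log(Q(Y)/P^a(Y))$ is a sum of independent terms, each at most $B$. Put $s=\delta/(2+B)$. By (1) and the inequality $e^z\le1+z+z^2$ for $z\le1$,
$$\mathbb E_Q\,e^{s\Lambda}\le e^{s(1+\delta)D_a(Q)}\le e^{s(1-2\delta)t}.$$
Consequently,
$$Q(a\notin L)\le e^{(1-\delta)t}P^a(a\notin L)+Q\bigl(\Lambda>(1-\delta)t\bigr)\le e^{-\delta t}+e^{-s\delta t}\le\rho.$$
Summing over $S$ gives $k\ge\mathbb E_Q|L|\ge(1-\rho)|S|$. ■

**Proof of Corollary 3.2** For (a), let $T=\lfloor(1-4\delta)t\rfloor$. Then $T\ge(1-5\delta)t\ge T^*$ and $(1+\delta)T\le(1-3\delta)t$. Combine the two parts of the theorem, using $(1+3\rho)/(1-\rho)\le1+5\rho$.

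For (b), if $t\ge T^*$ then $k\ge0.9\,\alpha(0.7t)$. Otherwise, let $Q$ and $S$ witness $\alpha(1/8)$. By Pinsker's inequality, each law $P^a$ with $a\in S$ is within total variation $1/4$ of $Q$. Thus $Q(a\in L)\ge1/4$, and $k\ge\alpha(1/8)/4$. In either case, apply Theorem 3.1(b) with $T=\lceil2\max(t,T^*)\rceil$ and use Lemma 2.1. ■

## 4 Screening the Alternatives

The rule bets against each alternative being the best, and excludes it if the bets pay off well. The bets are balanced so that their weighted total gain does not depend on the answers. In a set much larger than the confusion number, this forces evidence to accumulate against some member.

The difficulty is to repeat this argument many times on the same answers. We give each alternative its own small, noisy sample, which determines only when that alternative is deleted. The answers that nobody sampled then check each deletion, once.

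### 4.1 Balanced bets

For $u\in[0,1]^A$, define
$$\Psi_j(u)=\min_{Q_j}\sum_{a\in V_j}u_aD_{ja}(Q_j),\qquad\Psi(u)=\sum_j\Psi_j(u)=\min_Q\sum_au_aD_a(Q).$$
These functions are nonnegative, nondecreasing and concave.

**Lemma 4.1** *For every $j$ and $u$ there are functions $x_{ja}:\Omega_j\to[-B,B]$, for $a\in V_j$, such that:*

- **(B1)** *$\sum_yP(y)e^{x_{ja}(y)}\le1$ for every $a\in V_j$ and $P\in\mathcal C_{ja}$;*
- **(B2)** *$\sum_{a\in V_j}u_ax_{ja}(y)\ge\Psi_j(u)$ for every $y\in\Omega_j$;*
- **(B3)** *$\sum_{a\in V_j}u_a\|x_{ja}\|^2\le K\Psi_j(u)$.*

**Proof** Set $x_{ja}=0$ when $u_a=0$, and ignore these members. If none remain, we are done. Otherwise let $U$ be the total weight on $V_j$, and let $Q_j$ and $P_a\in\mathcal C_{ja}$ jointly minimize $\sum_au_a\mathrm{KL}(Q_j\|P_a)$.

Put $G=\prod_aP_a^{u_a/U}$ and $g=\sum_yG(y)$. By the AM–GM inequality, $g\le1$. The objective equals $U[\mathrm{KL}(Q_j\|G/g)-\log g]$. Hence $Q_j=G/g\ge\mu$ and $\Psi_j(u)=-U\log g$.

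Let $x_{ja}=\log(Q_j/P_a)$. It takes values in $[-B,B]$, and (B2) holds with equality. For $P\in\mathcal C_{ja}$, the derivative of $\mathrm{KL}(Q_j\|(1-s)P_a+sP)$ at $s=0$ is $1-\sum_yP(y)e^{x_{ja}(y)}$. It is nonnegative by optimality, which proves (B1). Finally, (1) gives $\mu\|x_{ja}\|^2\le(2+B)\mathrm{KL}(Q_j\|P_a)$, and (B3) follows. ■

The *excess* of a set $S$ at level $T$ is
$$\Phi_T(S)=\min_Q\sum_{a\in S}(D_a(Q)-T)_+=\max_{u\in[0,1]^S}\bigl(\Psi(u)-T|u|\bigr),\tag{2}$$
where $u$ vanishes outside $S$. The equality is the minimax theorem for $\sum_{a\in S}u_a(D_a(Q)-T)$. This function is continuous, linear in $u$ and convex in $(Q_1,\dots,Q_N)$, and both domains are compact and convex.

The excess is nondecreasing in $S$. Its two expressions give, respectively,
$$|S|\le\alpha((1+\delta)T)+\frac{\Phi_T(S)}{\delta T},\qquad\Psi(\mathbf 1_S)\le T|S|+\Phi_T(S).\tag{3}$$

### 4.2 The screening procedure

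Fix $T\ge T^*$. Let $I\ge0$ be the least integer with $8^{I+1}T\ge NB$, and set
$$T_i=8^iT,\qquad\eta_i=\frac{\delta\,2^{-i}}{6l},\qquad r_i=\Bigl\lceil\frac{700\,l^28^i}{\rho^2}\Bigr\rceil,\qquad\kappa=\frac{\delta}{2K}.$$
The procedure $\mathrm{Screen}(T)$ has three steps.

**Step 1: Sampling.** Give each question $j$ an independent random label. The label is either $0$ or a pair $(b,i)$ with $b\in V_j$ and $0\le i\le I$. Its probability is proportional to $1$ for label $0$, and to $\eta_i$ for label $(b,i)$. For every such $j,b,i$, form the *reading* $R_{jbi}\in\mathbb R^{\Omega_j}$ given by
$$R_{jbi}(y)=\mathbf 1[\,j\text{ has label }(b,i)\text{ and }Y_j=y\,]+\zeta_{jbi}(y).$$
The noise variables $\zeta_{jbi}(y)$ are independent, with density $e^{-|z|}/2$.

**Step 2: Deleting.** Start with $S=A$ and run stages $i=I,I-1,\dots,0$. Stage $i$ consists of $r_i$ rounds, each of the following form.

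1. Choose a maximizer $u$ in (2) for $\Phi_{T_i}(S)$, and bets $x_{ja}$ for $u$ from Lemma 4.1. These choices are deterministic functions of the poll, $S$ and $T_i$. Set $F=[N]$.
2. For $b\in S$, write $F_b=\{j\in F:b\in V_j\}$ and
$$\mathrm{est}_b(F)=\sum_{j\in F_b}\Bigl(\frac{\langle x_{jb},R_{jbi}\rangle}{\eta_i}-\kappa\|x_{jb}\|^2\Bigr).$$
3. While some $b\in S$ has $\mathrm{est}_b(F)>(1-3\delta)T_i$, take the first such $b$ in a fixed order. Record its *evidence*
$$\mathrm{ev}_b(F)=\sum_{j\in F_b\text{ with label }0}x_{jb}(Y_j).$$
Then delete $b$ from $S$, and delete the questions in $F_b$ from $F$.

**Step 3: Checking.** Return the list $L$ consisting of the final set $S$ and every deleted alternative whose recorded evidence is less than $(1-4\delta)T$.

The course of Step 2 is determined by the readings alone. The recorded evidence is used only in Step 3.

**Theorem 4.2** *Let $\bar\alpha=\alpha((1+\delta)T)$.*

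*(a) Under any law consistent with $a$, $\Pr[a\notin L]\le e^{-(1-4\delta)T}$.*

*(b) For every fixed $Y$, $\Pr[\,|L|\le(1+3\rho)\bar\alpha\,]\ge1/2$.*

**Proof of Theorem 4.2** For (a), condition on the labels, the noise, and the answers with nonzero labels. This determines all readings. It therefore determines whether $a$ is deleted and, if so, which questions and bets make up its evidence. The exponential of the evidence is a product of factors $e^{x_{ja}(Y_j)}$ over questions with label $0$. By consistency and (B1), each factor has mean at most $1$ given all other answers. Removing the factors one at a time shows that the product has conditional mean at most $1$. Markov's inequality proves (a).

For (b), fix $Y$. From now on, only the labels and the noise are random. Let $S_i$ be the set left after stage $i$, and let $S_{I+1}=A$. Write
$$m_i=\mathbb E|S_i|,\qquad\phi_i=\mathbb E\,\Phi_{T_i}(S_i),\qquad\theta_i=\kappa\eta_i^2/3,\qquad\omega_i=2r_ie^{-\theta_i\delta T_i}.$$
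Since $T\ge T^*$,
$$\theta_i\delta T_i=\frac{2^i\delta^4T}{216Kl^2}\ge3(i+1)\log(70l/\rho).$$
Thus $e^{-\theta_i\delta T_i}\le(\rho/70l)^3\,128^{-i}$. Together with $r_i\le701\,l^28^i/\rho^2$, this gives
$$1/\theta_i\le\delta T_i,\qquad40\,l\,8^i\omega_i\le\rho\,2^{-i}/4.\tag{4}$$

The first claim ensures that most of the useful questions remain available for Step 3, whichever alternatives survive.

**Claim 4.3** *Given all readings, each question has label $0$ with probability at least $1-\delta$.*

**Proof** The labels and readings of different questions are independent. Changing the label of $j$ from $0$ to $(b,i)$ shifts one coordinate of one reading by $1$. This multiplies the density of the readings by at most $e$. The conditional odds of a nonzero label are therefore at most $e\,l\sum_i\eta_i\le e\delta/3<\delta$. ■ (Claim 4.3)

The second claim shows that the estimates stay accurate although $F$ and the bets are chosen adaptively. Let $v_b(F)=\sum_{j\in F_b}\|x_{jb}\|^2$.

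**Claim 4.4** *For each stage $i$ and each $b\in S_{i+1}$ there is a random variable $Z_{bi}\ge0$ such that, throughout stage $i$ and up to the moment $b$ is deleted,*
$$\mathrm{ev}_b(F)-2\kappa v_b(F)-Z_{bi}\ \le\ \mathrm{est}_b(F)\ \le\ \mathrm{ev}_b(F)+Z_{bi}.\tag{5}$$
*Moreover, $\Pr[Z_{bi}>z\mid b\in S_{i+1}]\le2r_ie^{-\theta_iz}$ for all $z>0$.*

**Proof** Let $\mathcal G$ record all noise except that in the readings $R_{jbi}$, and all labels, except that it does not distinguish $0$ from $(b,i)$. Then $\mathcal G$ determines all other readings, and hence $S_{i+1}$. Condition on $\mathcal G$, with $b\in S_{i+1}$.

Consider a modified stage $i$ in which $b$ is never deleted. It does not use the readings $R_{jbi}$, so all its bets and sets $F$ are determined by $\mathcal G$. It agrees with the real stage until the real stage deletes $b$.

Fix a round of the modified stage. For each $j$ with $b\in V_j$, put
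$$X_j=\frac{\langle x_{jb},R_{jbi}\rangle}{\eta_i}-\mathbf 1[\,j\text{ has label }0\,]\,x_{jb}(Y_j).$$
These variables are conditionally independent. Each is the sum of $\langle x_{jb},\zeta_{jbi}\rangle/\eta_i$ and an independent term coming from the label.

The label term vanishes if the label is neither $0$ nor $(b,i)$. Otherwise it equals $x_{jb}(Y_j)/\eta_i$ with probability $\eta_i/(1+\eta_i)$, and $-x_{jb}(Y_j)$ with probability $1/(1+\eta_i)$. So it has mean zero and absolute value at most $\|x_{jb}\|/\eta_i$, and Hoeffding's lemma applies to it.

For the noise term, use $\mathbb Ee^{s\zeta}=(1-s^2)^{-1}\le e^{2s^2}$, which holds for $|s|\le1/2$. Since $\theta_i|x_{jb}(y)|/\eta_i\le1/2$, we obtain
$$\mathbb E\bigl[e^{\pm\theta_iX_j}\mid\mathcal G\bigr]\le\exp\bigl(3\theta_i^2\|x_{jb}\|^2/\eta_i^2\bigr)=\exp\bigl(\theta_i\kappa\|x_{jb}\|^2\bigr).$$

The sets $F_b$ in this round are nested. Order the questions so that each of these sets is a prefix. For either sign, the partial products of $\exp(\pm\theta_iX_j-\theta_i\kappa\|x_{jb}\|^2)$ form a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever exceeds $e^{\theta_iz}$ with probability at most $e^{-\theta_iz}$.

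Define $Z_{bi}$ as the largest value of $\bigl(|\sum_{j\in F_b}X_j|-\kappa v_b(F)\bigr)_+$ over the modified stage. A union bound over the two signs and the $r_i$ rounds gives the tail bound. Inequality (5) follows from
$$\mathrm{est}_b(F)-\mathrm{ev}_b(F)=\sum_{j\in F_b}X_j-\kappa v_b(F).$$
■ (Claim 4.4)

The third claim shows that each stage leaves little excess.

**Claim 4.5** *For $0\le i\le I$,*
$$\phi_i\le\frac{l\,(T_{i+1}m_{i+1}+\phi_{i+1})}{r_i}+2\delta T_i\,\omega_im_{i+1}.$$

**Proof** Let $W=\sum_{b\in S_{i+1}}(Z_{bi}-\delta T_i)_+$. Integrating the tail bound of Claim 4.4 and using (4) gives
$$\mathbb EW\le m_{i+1}\omega_i/\theta_i\le\delta T_i\,\omega_im_{i+1}.$$

Consider one round of stage $i$. Let $S$ and $S'$ be the sets at its start and end, let $u$ be its weight vector, and let $F$ be its final set of questions. No member of $S'$ is eligible for deletion. By (5), every $b\in S'$ satisfies
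$$\mathrm{ev}_b(F)-2\kappa v_b(F)\le(1-2\delta)T_i+(Z_{bi}-\delta T_i)_+.$$
Multiply by $u_b$ and sum over $S'$. If $j\in F$, every member of $V_j$ with positive weight is still in $S'$. Hence (B2), (B3) and $2\kappa K=\delta$ give
$$\sum_{j\in F}\bigl(\mathbf 1[\,j\text{ has label }0\,]-\delta\bigr)\Psi_j(u)\le(1-2\delta)T_i|u|+W.$$
Both $F$ and $u$ are functions of the readings. Taking expectations, applying Claim 4.3, and dividing by $1-2\delta\ge1/2$, we get
$$\mathbb E\sum_{j\in F}\Psi_j(u)\le T_i\,\mathbb E|u|+2\,\mathbb EW.$$
On the other hand, $\Psi(u)-T_i|u|=\Phi_{T_i}(S)\ge\Phi_{T_i}(S_i)$. Subtracting,
$$\mathbb E\sum_{j\notin F}\Psi_j(u)\ge\phi_i-2\,\mathbb EW.\tag{6}$$

Now use the potential $\Xi(S)=\sum_j|V_j\cap S|\,\Psi_j(\mathbf 1_S)$. Each question outside $F$ lost a member during the round, and each $\Psi_j$ is nondecreasing. Therefore
$$\Xi(S)-\Xi(S')\ge\sum_{j\notin F}\Psi_j(\mathbf 1_S)\ge\sum_{j\notin F}\Psi_j(u).$$
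The potential is nonnegative. By (3), its mean at the start of the stage is at most $l(T_{i+1}m_{i+1}+\phi_{i+1})$. Summing (6) over the $r_i$ rounds proves the claim. ■ (Claim 4.5)

We now prove by downward induction that
$$\phi_i\le\delta\rho\,T_i\bar\alpha\qquad(0\le i\le I+1).\tag{7}$$
We have $\phi_{I+1}=0$ because $T_{I+1}\ge NB$. Suppose that (7) holds for $i+1$. Then (3) and Lemma 2.1 give
$$m_{i+1}\le4l\,8^{i+1}\bar\alpha+\rho\bar\alpha\le40\,l\,8^i\bar\alpha.$$
By (4), $\omega_im_{i+1}\le\rho\,2^{-i}\bar\alpha/4$. Claim 4.5 and $\rho\le\delta$ now yield
$$\phi_i\le\frac{328\,l^28^iT_i\bar\alpha}{r_i}+\frac{\delta\rho T_i\bar\alpha}{2}\le0.97\,\delta\rho\,T_i\bar\alpha,\tag{8}$$
which completes the induction.

Finally, suppose that $b$ is deleted in stage $i$ and $Z_{bi}\le\delta T_i$. By (5), its evidence exceeds $(1-4\delta)T_i$, so it is not returned. The expected number of deleted alternatives in $L$ is thus at most $\sum_i\omega_im_{i+1}\le\rho\bar\alpha/2$. Also, (3) and (7) give $\mathbb E(|S_0|-\bar\alpha)_+\le\rho\bar\alpha$. Hence $\mathbb E(|L|-\bar\alpha)_+\le3\rho\bar\alpha/2$, and Markov's inequality proves (b). ■

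### 4.3 From the procedure to the rule

The *screening rule* returns $A$ if $k\ge m$. Otherwise it considers the integers $T'$ with $T^*\le T'\le NB$ in decreasing order. For each, it runs $\mathrm{Screen}(T')$ $2T'$ times with fresh randomness. It returns the first list of length at most $k$, or an arbitrary $k$-set if there is none.

**Proof of Theorem 3.1(b)** Let $T$ satisfy the hypothesis. If $T>NB$, then $k\ge m$ and the error is zero. Otherwise, by Theorem 4.2(b), the runs at level $T$ all produce lists that are too long with probability at most $4^{-T}$. Outside this event, the rule errs only if some run at a level $T'\ge T$ omits the best alternative. Since $8T'\le e^{\delta T'}$ for $T'\ge T^*$, the error is at most
$$4^{-T}+\sum_{T'\ge T}2T'e^{-(1-4\delta)T'}\le4^{-T}+\frac14\sum_{T'\ge T}e^{-(1-5\delta)T'}\le e^{-(1-5\delta)T}.$$

It remains to bound the running time. Each run has $8^I\le N$, so the total number of rounds is polynomial. Each round deletes at most $m$ alternatives.

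The weights and bets need only be computed approximately. Each $\Psi_j(u)$ is the value of an explicit convex program, and $\Psi$ is concave and Lipschitz. The ellipsoid method [9] therefore maximizes (2) to any inverse-polynomial additive accuracy $\nu$ in polynomial time.

The conditions of Lemma 4.1 are convex in the bets, and (B1) can be separated by linear programming. The lemma shows that they are feasible, so the same method solves them with each constraint relaxed by $\nu$. Subtracting $\nu$ from every entry of the solution restores (B1) exactly.

These computations are deterministic and do not use the answers. Theorem 4.2(a) and Claims 4.3 and 4.4 are therefore unchanged. For a sufficiently small inverse-polynomial $\nu$, inequality (6) loses at most $\rho$. This fits in the gap between (8) and (7), because $0.03\,\delta T_i\bar\alpha\ge1$. ■

## 5 Revisiting Noisy Comparisons

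Fix $p$ and $\mu$, and view a comparison poll as a multigraph on $A$. Let
$$c=-\tfrac12\log\bigl(4p(1-p)\bigr),$$
the divergence of a fair coin from a coin of bias $p$. If question $j$ compares $a$ and $b$, convexity and symmetry give $D_{ja}+D_{jb}\ge2c$. A fair coin makes both terms equal to $c$. If only one of $a,b$ lies in a set $S$, we can make its term zero. It follows that:

- $\alpha(t)$ is at least the size of any set inducing maximum degree at most $t/c$;
- $\alpha(t)$ is at most the size of the largest set inducing average degree at most $t/c$.

Suppose that each edge of a graph is compared $n$ times and $t<nc$. Two adjacent alternatives then have $D_a+D_b>2t$, so $\alpha(t)$ is the independence number. That number is $\mathcal{NP}$-hard to approximate within $m^{1-\varepsilon}$ for any fixed $\varepsilon>0$ [20]. By Theorem 3.1, with $t$ and $n$ suitably large constants, the same is true of the optimal list length. The screening rule attains this length without computing it.

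For the complete graph we can compare our rule with the two methods considered in [14].

**Corollary 5.1** *Fix $n$, compare every pair $n$ times, and let $k\to\infty$ with $m\ge2k$ arbitrary.*

*(a) The minimum error is $e^{-(1+o(1))nck}$, and the screening rule attains this exponent.*

*(b) In the noisy comparisons model with a uniformly random true ranking, every $k$-rule misses the top alternative with probability at least $e^{-(4+o(1))nck}$.*

*(c) In that model, if $k=o(\sqrt m)$, the $k$ alternatives with the most wins miss the top alternative with probability $1-o(1)$.*

**Proof** Here $\alpha(t)=\min\{m,1+\lfloor t/(nc)\rfloor\}$. Part (a) is Theorem 3.1 with $\delta=\rho=k^{-1/5}$.

For (b), fix $\varepsilon\in(0,1)$ and let $s=\lceil(1+\varepsilon)k\rceil$. Draw a uniform ranking $\sigma$ and a uniform member $a$ of its top $s$. Moving $a$ to the top gives a ranking $\sigma'$ that is again uniform. On data drawn from $\sigma$, any $k$-rule omits $a$ with probability at least $\varepsilon/2$.

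The log-likelihood ratio of $\sigma$ to $\sigma'$ is a sum of at most $ns$ independent bounded terms, each with mean $c'=(2p-1)\log\frac p{1-p}$. It exceeds $(1+\varepsilon)nsc'$ with probability $o(1)$. On data drawn from $\sigma'$, the rule therefore omits $a$ with probability at least
$$(\varepsilon/2-o(1))\,e^{-(1+\varepsilon)nsc'}.$$
With $h=\frac12\log\frac p{1-p}$, concavity of $\tanh$ gives $c=\log\cosh h\ge\frac12h\tanh h=c'/4$. Now let $\varepsilon\to0$.

For (c), let $r=\lfloor\sqrt m\rfloor$. The numbers of wins of the top $r$ alternatives against the other $m-r$ are independent, identically distributed binomials with standard deviation $\Theta(r)$. Comparisons among the top $r$ add at most $nr$ to any score. For each $\varepsilon>0$ there is a constant $C$ such that the top alternative's binomial exceeds its mean by at most $Cr$, with probability at least $1-\varepsilon$. By the central limit theorem, each other binomial exceeds its mean by more than $(C+n)r$ with probability bounded away from zero. So $\Omega(r)$ alternatives outscore the top one with probability at least $1-\varepsilon-o(1)$. ■

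Because Theorem 3.1 applies to every poll, it also tells us which questions to ask.

**Corollary 5.2** *Suppose that $md/2$ distinct pairs may be compared once each, where $d+1$ divides $m$. Let $t\to\infty$ with $t=o(d)$. Over all choices of pairs and all rules, the shortest list with error at most $e^{-t}$ has length*
$$(1+o(1))\,\frac{mt}{cd}.$$
*This is attained by disjoint round robins of size $d+1$, followed by the screening rule.*

**Proof** Let $\Delta=\lfloor t/c\rfloor$. Caro and Hansberg [5] proved that every simple graph with $m$ vertices and average degree $d$ has an induced subgraph of maximum degree at most $\Delta$ on at least $m(\Delta+1)/(\lceil d\rceil+\Delta+1)$ vertices. This bounds $\alpha(t)$ from below for every choice of pairs. For disjoint round robins, $\alpha(t)=m(\Delta+1)/(d+1)$. Apply Theorem 3.1 with $\delta=\rho=t^{-1/5}$. ■

## 6 Discussion

The laboratory of the introduction can choose a shortlist without modeling how ordinary proposals compare. It needs only a statement of how the best proposal performs on each question. The confusion number then gives the number of tests to budget for, and the screening rule selects the proposals to test.

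The result has three limitations. It concerns worst-case error, and a fully trusted noise model may permit shorter lists; Corollary 5.1 bounds that gain in one important case. The threshold $T^*$ is far too large for the stated parameters to be practical. Finally, $T^*$ grows polynomially with $l$ and $1/\mu$, so the theorem says little about ballots that rank all the alternatives. Whether polylogarithmic dependence on these two parameters suffices is open.
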